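# Strip removal for long pallets of any width, and the size at which Barnes' bound becomes exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(X,Y)$ be the largest number of $a\times b$ boxes that fit orthogonally on an $X\times Y$ pallet, where $a>b$ are coprime. Martins and Dell reduce a pallet with small waste to a shorter one, provided its width has only one perfect partition and that partition is homogeneous. We remove both restrictions on the width for sufficiently long pallets. Our bound contains theirs and implies $N(X+ab,Y)=N(X,Y)+Y^*$ for all $X\ge 5a^2Y^2$, where $Y^*$ is the usable width. When $X,Y\ge 200ab$ and $XY\ge 5000a^2b^3$, we solve the problem by showing that $N(X,Y)$ equals Barnes' upper bound. For infinitely many boxes, these last two conditions are best possible up to constant factors.

*Keywords:* Packing; Pallet loading; Periodicity; Tiling groups

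An instance $(X,Y,a,b)$ of the Pallet Loading Problem (PLP) asks for the largest number of non-overlapping $a\times b$ boxes on a pallet of length $X$ and width $Y$. Box edges are parallel to pallet edges, and both orientations are allowed. All four numbers are positive integers. We take $a>b$ and $\gcd(a,b)=1$, because a common divisor can be scaled out and square boxes are trivial. We do not require $X\ge Y$.

Martins and Dell (2008) solve all instances with area ratio $XY/(ab)$ below 101. Their Theorem 1 relates an instance to a shorter one by removing a strip of boxes. It applies only when there is exactly one way to fill the width, and that way uses a single orientation.

This paper extends their theorem to all widths, at the price of a longer pallet in the new cases (Theorem 1). For pallets with both sides at least $200ab$, it gives an explicit area beyond which the optimum has a closed formula (Theorem 2). It then shows that this area has the right order for infinitely many boxes, and that a longer pallet is unavoidable in Theorem 1 (Theorem 3 and Corollary 3).

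## 1. Partition, word, move, and round

The box is fixed throughout. We write $N(X,Y)$ for the optimum and $W(M,X,Y)=XY-Mab$ for the waste left by $M$ boxes. An *H-box* has horizontal side $a$, and a *V-box* has vertical side $a$.

A *perfect partition* of $S$ is a pair $(n,m)$ of non-negative integers with $na+mb=S$. It is *homogeneous* if $n=0$ or $m=0$. By Sylvester's classical result, every $S\ge(a-1)(b-1)$ has a perfect partition, and $ab-a-b$ has none.

Let $Y^*$ be the largest integer not exceeding $Y$ that has a perfect partition. Pushing boxes down and to the left shows that $N(X,Y)=N(X,Y^*)$ and that integer coordinates suffice. We consider only such placements. An uncovered unit square is a *waste cell*, and we name a cell by its lower left corner.

*Column* $t$ is $[t,t+1]\times[0,Y]$. Reading it from bottom to top gives a *word* in the following letters:

- $H_\phi$, of height $b$, for an H-box whose left edge has abscissa congruent to $\phi$ modulo $a$;
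- $V_\psi$, of height $a$, for a V-box whose left edge has abscissa congruent to $\psi$ modulo $b$;
- $\bullet$, of height 1, for a waste cell.

Subscripts of $H$ are read modulo $a$, and those of $V$ modulo $b$. The height of a word is the sum of the heights of its letters. A *factor* is a sequence of consecutive letters. A word or column without $\bullet$ is *perfect*.

The letters $H_t$, $V_t$ and $\bullet$ are *due at* $t$. A *step at time* $t$ replaces some disjoint factors made of letters due at $t$, each by a factor of the same height made of letters due at $t$. A step may leave the word unchanged.

**Lemma 1.** *Words $u_0,\dots,u_{X-1}$ of height $Y$ are the columns of a placement if and only if all letters of $u_0$ are due at $0$, all letters of $u_{X-1}$ are due at $X$, and each $u_t$ with $t\ge1$ follows from $u_{t-1}$ by a step at time $t$.*

**Proof.** In a placement, a box meeting column $t-1$ or column $t$ crosses the line $x=t$ exactly when its letter is not due at $t$. This gives the conditions.

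Conversely, a letter not due at $t$ occupies the same vertical interval in $u_{t-1}$ and $u_t$. Each occurrence of $H_\phi$ therefore extends over the $a$ columns between two consecutive times at which it is due, and forms an H-box. The same holds for $V_\psi$, with $b$ columns. The end conditions keep these boxes on the pallet. □

The allowed steps depend only on $t$ modulo $ab$. A *round* consists of $ab$ consecutive steps. A *move* replaces a factor over two letters $\{H_\phi,V_\psi\}$ by another factor of the same height over the same two letters.

By the Chinese Remainder Theorem, every round contains a time at which both $H_\phi$ and $V_\psi$ are due. Thus any set of moves on disjoint factors can be carried out in any one round. The reverse of a move is also a move.

## 2. Selected earlier results

Martins and Dell (2008, Theorem 1) assume that the only perfect partition of $Y$ is $(0,Y/b)$. They show that if $N(X,Y)\le M\le XY/(ab)$ and $W(M,X,Y)<X+a$, then $N(X+a,Y)\le M+Y/b$.

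For a fixed width, general max-plus theory (Cohen et al., 1985) gives some eventual periodicity in $X$, but it works with a state space exponential in $Y/b$. Turner (2016) studies the splitting of long tilings, and Reid (2008) the tiling of large rectangles. Both treat only the case of zero waste. Tarnowski et al. (1994) solve PLP in polynomial time when restricted to guillotine patterns.

The upper bound we need is due to Barnes (1979). Letchford and Amaral (2001) compare it with other bounds. For $c\in\{a,b\}$, put $r=X\bmod c$ and $s=Y\bmod c$, and define
$$\omega_c=\min\{rs,\ (c-r)(c-s)\},\qquad B(X,Y)=\left\lfloor\frac{XY-\max\{\omega_a,\omega_b\}}{ab}\right\rfloor .$$
Barnes proves $N(X,Y)\le B(X,Y)$, with equality when both sides are sufficiently large for the given box. We know of no earlier determination of the order of size required.

We use the following form of his coloring argument. Among residue pairs modulo $c$, let $R_c=\{(i,j):0\le i<r,\ 0\le j<s\}$ and $R'_c=\{(i,j):r\le i<c,\ s\le j<c\}$.

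**Lemma 2.** *For each $c\in\{a,b\}$, every placement has a waste cell in every class of $R_c$, or a waste cell in every class of $R'_c$. In particular, $N(X,Y)\le B(X,Y)$.*

**Proof.** Let $\mu(i,j)$ count the waste cells congruent to $(i,j)$ modulo $c$. The pallet has $(\lfloor X/c\rfloor+\mathbf 1_{i<r})(\lfloor Y/c\rfloor+\mathbf 1_{j<s})$ cells in this class. Each box has a side of length $c$, so the number of its cells in the class depends only on $i$ or only on $j$. Hence
$$\mu(i,j)=\mathbf 1_{R_c}(i,j)+f_1(i)+f_2(j)$$
for some functions $f_1,f_2$. If $\mu(i_0,j_0)=0$ for some $(i_0,j_0)\in R_c$, then every $(i,j)\in R'_c$ satisfies $\mu(i,j)=1+\mu(i,j_0)+\mu(i_0,j)\ge1$. □

## 3. Rearranging perfect columns

We attach an invariant to each perfect word. It is a version of the tiling group invariants of Conway and Lagarias (1990), which Kenyon and Kenyon (1992) apply to rectangular tiles.

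For $c\in\{a,b\}$, let $G_c$ be the free product of $c$ cyclic groups of order $c$, with generators $\xi_\phi$ indexed modulo $c$. We call these generators $\alpha_\phi$ when $c=a$ and $\beta_\phi$ when $c=b$. Put $G=G_a\times G_b$ and $\gamma_t=(\alpha_t,\beta_t)$. The *content* of a perfect word is its image in $G$ under
$$H_\phi\mapsto(\alpha_\phi^{\,b},1),\qquad V_\psi\mapsto(1,\beta_\psi^{\,a}).$$

We use three properties.

1. A word of height $h$ over $\{H_\phi,V_\psi\}$ has content $(\alpha_\phi^h,\beta_\psi^h)$. Therefore moves preserve content, and so do steps between perfect words.
2. The exponent sums of the two components give the height modulo $a$ and modulo $b$. Thus content determines height modulo $ab$.
3. By the normal form theorem for free products, each $g\in G$ is the content of exactly one word $\operatorname{red}(g)$ that has all H-letters below all V-letters and no factor $H_\phi^a$ or $V_\psi^b$. If the two components of $g$ together are written with $k$ powers of generators, then $\operatorname{red}(g)$ is a product of at most $k$ powers of letters, each of height less than $ab$.

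We say that a word *has $k$ runs* if it is a product of at most $k$ powers of letters.

**Lemma 3.** *Let $u$ and $v$ be perfect words with equal height and equal content, having $k$ and $k'$ runs. Then $u$ can be transformed into $v$ in $2(k+k')$ rounds, without waste.*

**Proof.** Let the content be $g$, and write $\operatorname{red}(g)=PQ$, where $P$ contains the H-letters and $Q$ the V-letters. We transform $u$ into $PV_0^{be}Q$ in $2k$ rounds. The height determines $e$, so $v$ reaches the same word in $2k'$ rounds. Reversing the moves for $v$ then proves the lemma.

We first sort the runs. Let $v_j$ be the number of V-runs below the $j$th lowest H-run, so $v_1\le v_2\le\cdots$. From round $j$ onward, exchange this H-run with the V-run directly below it, until no V-run lies below it.

At the start of round $\tau\ge j$, it has $\max\{0,v_j-\tau+j\}$ V-runs below it. When positive, this exceeds the corresponding number for the preceding H-run. So the run directly below is indeed a V-run, and the exchanges in a round are disjoint moves. Sorting takes at most $k-1$ rounds.

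Next we process the H-runs from the bottom. We keep the processed part in the form $P'V_0^{be'}$, where $P'$ is a word in H-letters with no factor $H_\phi^a$. Let the next run be $H_\phi^i$, and let $H_\phi^j$ be the longest suffix of $P'$ in that letter. Write $i+j=da+f$ with $0\le f<a$, and make the move
$$H_\phi^{\,j}\,V_0^{be'}\,H_\phi^{\,i}\ \longrightarrow\ H_\phi^{\,f}\,V_0^{b(e'+d)} .$$

We process the V-runs from the top in the same way, collecting the removed height as a power of $H_0^a$. After at most $k$ rounds of processing, the word is $PV_0^{be'}H_0^{ae''}Q$. One more move gives $PV_0^{b(e'+e'')}Q$. □

## 4. Bounds based on arbitrary perfect partitions

Suppose $Y$ has a perfect partition. Put $\delta=Y-(Y-1)^*\ge1$. Every column that is not perfect has at least $\delta$ waste cells. Define
$$(T,L)=\begin{cases}(a,\,1)&\text{if the only perfect partition of $Y$ is }(0,Y/b),\\ (b,\,1)&\text{if the only perfect partition of $Y$ is }(Y/a,0),\\ (ab,\,5aY)&\text{otherwise.}\end{cases}$$

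**Theorem 1.** *Let $Y$ have a perfect partition, and let $M\ge N(X,Y)$ be an integer with*
$$W(M+1,X,Y)<\delta\left\lfloor\frac{X+T}{L}\right\rfloor .$$
*Then $N(X+T,Y)\le M+TY/(ab)$.*

**Proof.** Suppose the pallet of length $X+T$ holds at least $M+1+TY/(ab)$ boxes. Its waste is at most $W(M+1,X,Y)$, so fewer than $\lfloor(X+T)/L\rfloor$ of its columns are imperfect. Among $\lfloor(X+T)/L\rfloor$ disjoint groups of $L$ consecutive columns, one group is therefore entirely perfect.

We use this group to shorten the pallet by $T$ without changing the waste. That places at least $M+1$ boxes on the $X\times Y$ pallet, a contradiction.

If $L=1$, we use the argument of Martins and Dell. All boxes meeting the perfect column have horizontal side $T$, and each unit row meets exactly one of them. Delete these boxes, and shift every box lying to the right of the column leftward by $T$. In each row the shift closes exactly the gap left by the deleted box, so no overlap arises.

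Now let $L=5aY$. The first and last words of the group have the same content, and each has at most $Y/b$ letters. By Lemma 3, they can be joined without waste in at most $4Y/b$ rounds, which is at most $4aY$ steps.

In this case some perfect partition has $n\ge1$, so $Y\ge a>b$ and $4aY\le L-1-ab$. Adding idle steps, we replace the $L-1$ steps within the group by exactly $L-1-ab$ steps. All later steps occur $ab$ units earlier and remain allowed. Lemma 1 gives the shorter placement. □

**Corollary 1.** *For every $Y$ and every $X\ge5a^2Y^2$,*
$$N(X+ab,Y)=N(X,Y)+Y^*. \tag{1}$$
*In the same range, $N(X+a,Y)=N(X,Y)+Y^*/b$ if $b\mid Y^*$, and $N(X+b,Y)=N(X,Y)+Y^*/a$ if $a\mid Y^*$.*

**Proof.** We may assume $Y=Y^*=na+mb>0$. A placement with $n$ horizontal strips of V-boxes and $m$ horizontal strips of H-boxes wastes less than $aY$. So Theorem 1 applies with $M=N(X,Y)$. Appending a tiled $T\times Y$ block gives the opposite inequality. Since $T$ divides $ab$, repetition gives (1).

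If $b\mid Y$, each increase of the length by $a$ gains at least $Y/b$ boxes. By (1), $b$ such increases gain exactly $Y$, so each gains exactly $Y/b$. The case $a\mid Y$ is the same. □

Theorem 1 contains the theorem of Martins and Dell, because $\delta\ge1$ and $W(M+1,X,Y)=W(M,X,Y)-ab$. It is also stronger on their widths.

For example, take $a=8$, $b=7$ and $Y=21$, so $\delta=5$. On the $14\times21$ pallet, five boxes would waste 14, while any H-box forces a waste of 42. Only four V-boxes fit, so $N(14,21)=4$. Theorem 1 now gives $N(14+8j,21)=4+3j$ for all $j\ge0$. These placements waste 70, so the earlier waste condition fails for $X\le62$.

## 5. Placements attaining Barnes' bound

Let $W^*=XY-ab\,B(X,Y)$. This is the least integer that is at least $\max\{\omega_a,\omega_b\}$ and congruent to $XY$ modulo $ab$. We construct a placement whose waste consists of at most $3b$ rectangular holes with total area $W^*$. Each hole is the center of the familiar pinwheel of four blocks (Smith and De Cani, 1980).

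**Lemma 4.** *Let $t$ be an integer, $1\le w\le2ab$, and $1\le h\le a$. In any three consecutive rounds, $H_t^aH_{t+w}^a$ can be transformed into a perfect word with four runs and content $\gamma_t^{-h}\gamma_{t+w}^{h}$, creating exactly $wh$ waste cells.*

**Proof.** Both $ab-h$ and $ab+h$ are at least $(a-1)(b-1)$, so both have perfect partitions. In the first round, at the time congruent to $t$ modulo $ab$, replace $H_t^a$ by $H_t^iV_t^j\,\bullet^h$, where $ib+ja=ab-h$. Exactly $w$ steps later, replace $\bullet^hH_{t+w}^a$ by $H_{t+w}^{i'}V_{t+w}^{j'}$, where $i'b+j'a=ab+h$. □

Call an element of $G_c$ *short* if it is a product of at most three powers of generators. A *$(w,h)$-insertion* in $G_c$ is a change
$$p'p''\ \longrightarrow\ p'\,\xi_\phi^{-h}\xi_{\phi+w}^{h}\,p'',$$
where $\phi$ is arbitrary, and $p'$ and $p''$ together are written with at most three powers of generators.

With $r,s$ as in Section 2, define
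$$(\sigma_c,\rho_c,\nu_c)=\begin{cases}(1,\ r,\ s)&\text{if } rs\le(c-r)(c-s),\\ (-1,\ c-r,\ c-s)&\text{otherwise.}\end{cases}$$
Then $0\le\rho_c,\nu_c<c$ and $\omega_c=\rho_c\nu_c$. Modulo $c$, we have $X\equiv\sigma_c\rho_c$, $Y\equiv\sigma_c\nu_c$, and $\omega_c\equiv XY\equiv W^*$.

**Lemma 5.** *Suppose $\nu_a\le\rho_a$. There are $g_0,\dots,g_K\in G$, with $K\le3b$ and all components short, such that:*

- *$g_0=\gamma_0^Y$ and $g_K=\gamma_X^Y$;*
- *$g_k$ follows from $g_{k-1}$ by a $(w_k,h_k)$-insertion in each component, where $1\le w_k\le2ab$ and $1\le h_k\le a$;*
- *$\sum_k w_kh_k=W^*$.*

**Proof.** In each component, we sweep a $\rho_c\times\nu_c$ rectangle row by row and then use up the remaining area in one extra row.

Fix $c$ and omit its subscript. For $0\le\tau<\omega$, write $\tau=j\rho+f$ with $0\le f<\rho$, and put
$$p_c(\tau)=\xi_{\sigma\rho}^{\sigma j}\ \xi_{\sigma f}^{\sigma}\ \xi_0^{\sigma(\nu-j-1)}. \tag{2}$$
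For $\tau\ge\omega$, put
$$p_c(\tau)=\xi_X^{Y}\ \xi_0^{-1}\ \xi_{\tau-\omega}. \tag{3}$$
Formula (2) also gives the correct value when $f=\rho$. All these elements are short. We have $p_c(0)=\xi_0^Y$, which holds also when $\omega=0$ because $c$ then divides $X$ or $Y$. We have $p_c(\tau)=\xi_X^Y$ whenever $\tau\ge\omega$ and $\tau\equiv\omega\pmod c$.

Call $\rho,2\rho,\dots,\nu\rho$ the *breakpoints* of $p_c$. If no breakpoint lies strictly between $\tau$ and $\tau+w$, a $(w,1)$-insertion takes $p_c(\tau)$ to $p_c(\tau+w)$:

- In (2) with $\sigma=1$, insert $\xi_f^{-1}\xi_{f+w}$ after the middle power.
- In (2) with $\sigma=-1$, insert $\xi_{-f-w}^{-1}\xi_{-f}$ before the middle power.
- In (3), append $\xi_{\tau-\omega}^{-1}\xi_{\tau-\omega+w}$.

To keep $K$ small when $a$ is much larger than $b$, we first sweep $d$ rows of the $a$-component together. If $\nu_a<2b$, put $d=0$. Otherwise let $d$ be the multiple of $b$ with $b\le\nu_a-d<2b$.

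When $d>0$, one $(\rho_a,d)$-insertion takes $p_a(0)$ to
$$p_a(d\rho_a)=\alpha_{\sigma_a\rho_a}^{\sigma_a d}\,\alpha_0^{\sigma_a(\nu_a-d)}.$$
If $\sigma_a=1$, insert $\alpha_0^{-d}\alpha_{\rho_a}^d$ after $\alpha_0^d$. If $\sigma_a=-1$, prepend $\alpha_{-\rho_a}^{-d}\alpha_0^d$. In $G_b$, a $(\rho_a,d)$-insertion changes nothing, because $b\mid d$.

Put $W'=W^*-d\rho_a$. Then $W'\equiv\omega_b\pmod b$. Also $W'\ge\omega_b$. This is immediate if $d=0$, and otherwise $W'\ge(\nu_a-d)\rho_a\ge b^2>\omega_b$. Consequently the path
$$\bigl(p_a(d\rho_a+\tau),\ p_b(\tau)\bigr),\qquad 0\le\tau\le W',$$
ends at $\gamma_X^Y$.

Cut $[0,W']$ wherever either component reaches a breakpoint. This gives at most $(\nu_a-d)+\nu_b+1\le3b-1$ intervals. An interval of length $w$ is a $(w,1)$-insertion in both components, and
$$w\le\max\{\rho_a,\ W^*-\omega_a\}<2ab,$$
since $W^*<\omega_a+\omega_b+ab$. Including the possible first insertion, there are at most $3b$ insertions, with total area $d\rho_a+W'=W^*$. □

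Making these holes one after another takes a length of order $ab^2$. The next proof divides the sequence into pieces and carries them out side by side, so that a wider pallet can be shorter.

**Theorem 2.** *If $X,Y\ge200ab$ and $XY\ge5000a^2b^3$, then $N(X,Y)=B(X,Y)$.*

**Proof.** By Lemma 2, it suffices to construct a placement with waste $W^*$. Exchanging $X$ and $Y$ exchanges $\rho_a$ and $\nu_a$, so we may assume $\nu_a\le\rho_a$. Take $g_0,\dots,g_K$ from Lemma 5.

Let $\eta$ be the integer in $[7ab,8ab)$ congruent to $Y$ modulo $ab$. Insertions preserve exponent sums. Thus, modulo $ab$, a perfect word with content $g_k$ has height $\eta$, and one with content $g_k^{-1}$ has height $-\eta$. To *pad* a word is to append a power of $H_0^a$. Padding adds a multiple of $ab$ to the height and preserves the content.

*Making one hole.* We claim that 43 rounds suffice to transform a perfect word with height $\eta$, 11 runs and content $g_{k-1}$ into one with height $\eta$, 11 runs and content $g_k$, creating waste $w_kh_k$.

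By the Chinese Remainder Theorem, a single integer $t$ represents the indices $\phi$ of the insertions in both components. Hence
$$g_{k-1}=g'g'',\qquad g_k=g'\,\gamma_t^{-h_k}\gamma_{t+w_k}^{h_k}\,g'',$$
where the components of $g'$ and $g''$ use at most six powers of generators in total. The word
$$\operatorname{red}(g')\ H_t^aH_{t+w_k}^a\ \operatorname{red}(g'')$$
has content $g_{k-1}$ and height less than $8ab$. It can therefore be padded to height $\eta$, and it then has nine runs. Lemma 3 reaches this padded word in $2(11+9)=40$ rounds. Lemma 4 makes the hole in three more rounds and leaves 11 runs. This proves the claim.

*Dividing the sequence.* Put $x=X/(ab)$ and $y=Y/(ab)$, and let
$$\Lambda=\lfloor y/14\rfloor,\qquad J=\lfloor(x-69)/43\rfloor .$$
Because $x,y\ge200$, we have $\Lambda\ge y/16$ and $J\ge x/100$. So $\Lambda J\ge xy/1600>3b\ge K$. Choose indices $0=k_0\le k_1\le\dots\le k_\Lambda=K$ with consecutive differences at most $J$.

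For $1\le i<\Lambda$, let $U_i$ be $\operatorname{red}(g_{k_i})$ padded to height $\eta$. Let $\bar U_i$ be $\operatorname{red}(g_{k_i}^{-1})$ padded to height $14ab-\eta$. Both paddings are possible, because the reduced words have height less than $6ab$. Each of these words has seven runs.

*Constructing the placement.* Let $U_0$ be a word over $\{H_0,V_0\}$ with two runs and height $\eta$. Its content is $g_0$. For column 0, take
$$U_0\,(H_0^{14a})^{\Lambda-1}\,F,$$
where $F$ is padding that brings the height to $Y$. We proceed in three stages. Within each stage, the transformations act simultaneously on disjoint factors.

1. The word $\bar U_iU_i$ has height $14ab$ and trivial content. By Lemma 3, in 30 rounds we reach
$$U_0\ \bar U_1U_1\ \bar U_2U_2\cdots\bar U_{\Lambda-1}U_{\Lambda-1}\ F .$$
2. By the claim, in $43J$ rounds we transform each $U_{i-1}$ into a word $U'_i$ with content $g_{k_i}$ and 11 runs. The total waste created is $W^*$, and the word becomes
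$$U'_1\bar U_1\ U'_2\bar U_2\cdots U'_{\Lambda-1}\bar U_{\Lambda-1}\ U'_\Lambda\ F .$$
3. Each $U'_i\bar U_i$ has trivial content and 18 runs, so Lemma 3 turns it into $H_X^{14a}$ in 38 rounds. During the same rounds, turn $F$ into a power of $H_X^a$. Also turn $U'_\Lambda$, whose content is $\gamma_X^\eta$, into a word over $\{H_X,V_X\}$ with two runs.

The stages use $(43J+68)ab\le X-1$ steps, and every letter of the final word is due at $X$. We keep this word unchanged through column $X-1$. Lemma 1 gives a placement with waste $W^*$. □

**Corollary 2.** *If $Y\ge200ab$, then (1) holds for all $X\ge\max\{200ab,\ 5000a^2b^3/Y\}$. For every width $Y$, it holds for all $X\ge2\cdot10^5a^4b^2$.*

**Proof.** The first statement follows from Theorem 2, since $Y^*=Y$ and $B(X+ab,Y)=B(X,Y)+Y$. For the second, use the first when $Y\ge200ab$, and Corollary 1 otherwise. □

Taking $X$ to be the longer side, every instance is therefore either solved by Theorem 2 or reduced by (1), if necessary, to one with area ratio $O(a^4b^2)$.

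## 6. Bound based on the separation of holes

We now show that the area condition in Theorem 2 has the right order. For suitable residues of $X$ and $Y$, attaining Barnes' bound forces many unit holes, and these holes must lie far apart.

Let $\kappa$ be the least positive integer with $\kappa a\equiv\pm1\pmod b$.

**Theorem 3.** *Let $b\ge3$ and $X,Y\ge2$, with*
$$X\equiv b-2,\quad Y\equiv1\pmod a,\qquad X\equiv1,\quad Y\equiv b-2\pmod b. \tag{4}$$
*If $N(X,Y)=B(X,Y)$, then $XY\ge(b-2)(\kappa a-1)^2$.*

**Proof.** Here $\omega_a=\omega_b=b-2\equiv XY\pmod{ab}$. A placement with $B(X,Y)$ boxes thus has exactly $b-2$ waste cells.

Both $R'_a$ and $R'_b$ have more than $b-2$ classes. By Lemma 2, the waste cells occupy each class of $R_a$ once and each class of $R_b$ once. Their abscissas are therefore distinct multiples of $b$, and their ordinates are distinct multiples of $a$. Any two waste cells differ by at least 3 in both coordinates.

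*Each waste cell is the center of a pinwheel.* Let $Q=(x,y)$ be a waste cell. A box directly above $Q$ extends past it to the left or right. If $Q$ touched the bottom edge, the adjacent cell under this overhang could not be covered. By symmetry, $Q$ touches no edge of the pallet.

For the same reason, the boxes directly above and below $Q$ cannot both extend past it on the same side. So one extends only to the right and the other only to the left. The analogous statement holds for the boxes beside $Q$.

*Each waste cell has four long arms.* Put $\lambda=\kappa a$. Suppose the box extending to the right is the upper one; the other case is symmetric. Boxes fill row $y+1$ from abscissa $x$ to $X$, and row $y$ from $x+1$ to $X$. Let $x+\ell$ be the first abscissa greater than $x$ at which both rows have a box boundary.

Then $\ell=ia+jb$ and $\ell-1=i'a+j'b$, with non-negative coefficients. Hence $(i-i')a\equiv1\pmod b$. This gives $\max\{i,i'\}\ge\kappa$, so $\ell\ge\lambda$.

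Call the open segment from $(x,y+1)$ to $(x+\ell,y+1)$ the *right arm* of $Q$. It meets the interior of no box, because the left edge of such a box would be an earlier common boundary. In the same way, $Q$ has left, upward and downward arms. Each arm runs along a side of $Q$ and extends at least $\lambda-1$ beyond it.

A horizontal arm cannot cross a vertical arm. At a crossing, the vertical arm would be a box boundary in both rows adjacent to the horizontal arm, contrary to the minimality of $\ell$.

*Waste cells are far apart.* Suppose two waste cells differ by at most $\lambda-2$ in both coordinates. After a reflection, they are $(x,y)$ and $(x',y')$ with
$$3\le x'-x\le\lambda-2,\qquad 3\le y'-y\le\lambda-2 .$$
The right arm of the first lies at ordinate $y$ or $y+1$ and covers the abscissas $(x,x+\lambda)$. The downward arm of the second lies at abscissa $x'$ or $x'+1$ and covers the ordinates $(y'+1-\lambda,y'+1)$. These arms cross, a contradiction.

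The axis-parallel squares of side $\lambda-1$ concentric with the $b-2$ waste cells therefore have disjoint interiors. The arms show that they lie on the pallet. Comparing areas proves the theorem. □

**Corollary 3.** *Let $b$ be odd and sufficiently large, and let $a\equiv\pm2\pmod b$. Let $Y$ satisfy its congruences in (4), with $200ab\le Y\le ab^2/25$. Then there is an $X\ge a^2b^3/(5Y)$ with*
$$N(X,Y)<B(X,Y)\qquad\text{and}\qquad N(X+ab,Y)>N(X,Y)+Y .$$

**Proof.** Here $\kappa=(b-1)/2$, so $(b-2)(\kappa a-1)^2\ge0.24\,a^2b^3$ for large $b$. Let $X_1\ge2$ be the least length satisfying (4) with $N(X_1,Y)=B(X_1,Y)$. It exists by Theorem 2, and $X_1Y\ge0.24\,a^2b^3$ by Theorem 3.

Put $X=X_1-ab$. Since $abY\le0.04\,a^2b^3$, we have $X\ge a^2b^3/(5Y)\ge5ab$. The minimality of $X_1$ gives $N(X,Y)<B(X,Y)=N(X+ab,Y)-Y$. □

Choosing $Y<201ab$ gives $X\ge200ab$ for large $b$. So the constant 5000 in Theorem 2 cannot be replaced by $1/5$.

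The condition on the sides also has the right order. For $b\ge3$ and $Y=ab-a-b$, no column is perfect. The waste is then at least $X$, whereas $W^*<a^2+ab$, so Barnes' bound is not attained on any sufficiently long pallet of this width.

Finally, the waste condition of Martins and Dell does not suffice for arbitrary widths. For the pallet constructed in Corollary 3, take $M=B(X,Y)-1\ge N(X,Y)$. Then $W(M,X,Y)=ab+b-2<X$, but $N(X+ab,Y)=M+Y+1$. Thus Theorem 1 would be false with $L=1$ in its third case.

## 7. Conclusions

Strip removal is valid for every pallet width once the length exceeds an explicit polynomial in the box dimensions. For pallets with both sides at least $200ab$, Barnes' bound gives the optimum once the area reaches $5000a^2b^3$. For an infinite family of boxes, only the constants in these two conditions can be improved. We have not tried to optimize them, and they are far larger than practical pallets require.

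For widths below $200ab$, we do not claim that our length threshold is sharp. The worst-case length needed for (1) over all widths remains between the orders $ab^2$ and $a^4b^2$. These results also leave the computational complexity of PLP open.
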